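# REVERSING A SMOOTH MIN MAX: CRITICAL BRANCHES AND THE NUMBER OF VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g(t)$, $0\le t\le 1$, be the Min Max of a $C^\infty$ functional over two finite-dimensional cubes. We prove that $g$ is also the Max Min of another such functional. More precisely, a continuous function of one real parameter is such a Min Max if and only if its value at each $t$ is a critical value of a $C^\infty$ family of functions of finitely many variables, attained in a fixed compact set. No convexity, nondegeneracy or saddle point is assumed, and any finite alternation of Min and Max reduces to a single Min Max. We also show that the number of variables cannot be bounded: for each $n$ there is a smooth Max over $n$ variables which is not a branch of critical values of any $C^\infty$ family with fewer variables.

**Key words.** minimax, critical value, exact penalty, semialgebraic approximation, shape sensitivity analysis

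**AMS(MOS) subject classifications.** 49J35, 49K40, 58K05, 14P10

## 1. Introduction.

Delfour and Zolésio [1] study the dependence on a real parameter $t$ of

$$g(t)=\min_{x\in\mathcal A}\,\max_{y\in\mathcal B}\,G(t,x,y).\tag{1.1}$$

Their main theorem needs no saddle point, and it treats the two operations differently. To apply it to control and shape problems, they add to the Lagrangian a term $r(E-e)$ which leaves the value unchanged, reverse the order of the operations, and differentiate the dual problem. The reversal rests on convexity. It raises the following question. *If we may change the functional and the sets, but must keep the data smooth and the sets compact and finite-dimensional, can every Min Max be rewritten as a Max Min?*

We answer this question by characterizing the functions (1.1). Put $I=[0,1]$. We call $g:I\to\mathbb R$ a *smooth Min Max of type $(a,b)$* if (1.1) holds with cubes $\mathcal A\subset\mathbb R^a$, $\mathcal B\subset\mathbb R^b$ and $G$ of class $C^\infty$. We call $g$ a *critical branch with $n$ variables* if it is continuous and there are $F\in C^\infty(\mathbb R^{1+n})$ and a cube $Z\subset\mathbb R^n$ such that

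$$\Gamma=\{(t,z)\in I\times Z:\ F_z(t,z)=0,\ F(t,z)=g(t)\}\tag{1.2}$$

projects onto $I$. The critical points may be degenerate, of any index, and discontinuous in $t$.

Our main result (Theorem 2 in § 4) is that smooth Min Max functions, smooth Max Min functions and critical branches form the same class. It can be read as a nonlinear Courant–Fischer principle: every continuous branch of critical values has a finite-dimensional variational characterization, in either order.

That a Min Max is a critical branch is the easier half (§ 2). For the converse we start from the Lagrangian $F+\psi\cdot F_z$ with a bounded multiplier $\psi$. Unwanted critical and nearly critical points may lie below the branch. They must be removed by an exact penalty which is itself a smooth Min Max. No Łojasiewicz inequality is available, and $g$ may have a dense set of corners. We build the penalty scale by scale in § 4, using a gluing lemma from § 3.

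In § 5 we show that no fixed number of variables suffices, although $g$ depends on a single parameter. In § 6 we apply the main result to a nonconvex energy on a moving domain. Both the $C^\infty$ hypothesis and the single parameter matter. With $C^k$ data every Lipschitz function is a Min Max (Remark 3.2), and we prove nothing for several parameters.

Several kinds of earlier work are related.

- Evans [1] uses max-min representations by affine functions, whose coefficients inherit the limited regularity of the function represented. Ovchinnikov [1] writes a continuous piecewise affine function as a max-min of its pieces.
- The minmax selector of Sikorav and Chaperon (cf. Chaperon [1]) picks a particular critical branch of a generating family. Wei [1] shows that it equals the corresponding maxmin for homology over a field. There the outer optimization runs over all cycles in a homology class, not over a finite-dimensional set.
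- Bryzgalova [1] and Matov [1] study maximum and minimax functions of generic families, and Yomdin [1] studies suprema of smooth families.
- Bolte, Le, Pauwels and Vaiter [1] show that every proper lower semicontinuous function with closed domain is the value of a $C^\infty$ bilevel program. A bilevel program imposes its constraint exactly, whereas (1.1) can only penalize it at a bounded rate.

We know of no earlier characterization of the functions (1.1) for arbitrary $C^\infty$ data. The method of replacing smooth data by semialgebraic data at each scale is due to Yomdin [2] (see also Yomdin and Comte [1]).

**Notation.** Smooth means $C^\infty$. A cube is a product of compact intervals, and an interval may be a point. Subscripts $t,z$ denote derivatives. The norm $\|f\|_k$ is the largest sup norm of a derivative of $f$ of order at most $k$. A quantity is $\delta^{-o(1)}$ if it is $O(\delta^{-\theta})$ as $\delta\to0$ for every $\theta>0$. Positive constants $c,C,C_k$ do not depend on the small parameters. After rescaling we take $Z=I^n$ in (1.2).

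## 2. A Min Max as a critical branch.

### 2.1. Semialgebraic tools.

A set has *complexity at most $D$*, $D\ge2$, if it is a Boolean combination of sign conditions on at most $D$ polynomials of degree at most $D$. We write $\operatorname{poly}(D)$ for a bound $D^C$, where $C$ depends only on the dimensions and formulas involved. We use the following facts.

**(S1)** A fixed first-order formula, applied to real constants and to sets of complexity at most $D$, defines a set of complexity $\operatorname{poly}(D)$. A planar set of complexity at most $D$ has an adapted cylindrical decomposition into $\operatorname{poly}(D)$ cells of complexity $\operatorname{poly}(D)$ (Basu, Pollack and Roy [1, Chaps. 11, 14]).

**(S2)** Let $S\subset\mathbb R\times I^\ell$ have complexity at most $D$. Its projection on the first axis is a disjoint union of $\operatorname{poly}(D)$ points and open intervals. Over each open interval $S$ has a $C^1$ section with monotone coordinates, whose $I^\ell$-component therefore has length at most $\ell$.

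This follows from (S1). A semialgebraic section is defined by a fixed formula. So is the finite set where it fails to be $C^1$ or where the sign of the derivative of a coordinate is not locally constant.

**(S3)** Let $S\subset I^\ell$ have complexity at most $D$, and let $k\ge1$. Then $S$ is the union of the images of at most $\operatorname{poly}(D)k^\ell$ maps $\phi:(0,1)^\ell\to S$ of class $C^k$, called *charts*, with $|\partial^\alpha\phi_i|\le\alpha!$ for $|\alpha|\le k$.

This is the Yomdin–Gromov lemma with the bound of Binyamini and Novikov [1, Thm. 1], applied to each realizable sign condition.

A function on a cube is *rapidly approximable* if, for every small $\delta$, it is uniformly within $\delta$ of a semialgebraic function whose graph has complexity $\delta^{-o(1)}$. Smooth functions have this property by Jackson's theorem. Sums, differences and Euclidean norms preserve it. Approximating within $\delta/2$ gives the last fact.

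**(S4)** Fix rapidly approximable $f_1,\dots,f_m$. For any constants $c_i$, there is a set of complexity $\delta^{-o(1)}$, uniformly in the $c_i$, which contains $\{f_i\le c_i\ \forall i\}$ and is contained in $\{f_i\le c_i+\delta\ \forall i\}$.

### 2.2. Three properties of a critical branch.

Let $g,F,\Gamma$ be as in (1.2). The next three lemmas are variants of the quantitative Sard theorem of Yomdin [2].

**LEMMA 1.** *The function $g$ is rapidly approximable.*

*Proof.* By (S4) there is a set $S$ of triples $(t,v,z)$, of complexity $\delta^{-o(1)}$, with two properties. It contains all triples in which $(t,z)\in I\times Z$, $F=v$ and $F_z=0$. On it, $|F-v|\le\delta$ and $|F_z|\le\delta$. Its projection $S'$ on the $(t,v)$-plane contains the graph of $g$.

Fix $t$ and apply (S2) with $v$ as base variable. Along each section $F(t,z(v))$ varies by at most $n\delta$, so the underlying interval has length at most $(n+2)\delta$. Thus every vertical slice of $S'$ has measure at most $\delta^{1-o(1)}$.

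Take a cylindrical decomposition adapted to $S'$. Over each base cell in $I$ the graph of $g$ is connected, so it stays in one maximal block of vertically consecutive cells of $S'$. The lower boundaries of these blocks define a function of complexity $\delta^{-o(1)}$ within $\delta^{1-o(1)}$ of $g$. □

**LEMMA 2.** *For $0\le t_1<t_2\le1$, the quotient $(g(t_2)-g(t_1))/(t_2-t_1)$ lies between the minimum and the maximum of $F_t$ on $\Gamma\cap([t_1,t_2]\times Z)$. In particular $g$ is Lipschitz.*

*Proof.* Let $K_\delta$ be the compact subset of $[t_1,t_2]\times Z$ on which $|g-F|\le\delta$ and $|F_z|\le\delta$. Let $m_\delta$ be the maximum of $F_t$ on $K_\delta$. By Lemma 1 and (S4), a set of complexity $\delta^{-o(1)}$ lies between $K_0$ and $K_\delta$. It projects onto $[t_1,t_2]$.

Apply (S2) and differentiate $F$ along the section over an interval $J$. The increment of $g$ over $J$ is at most $m_\delta|J|+(n+2)\delta$. Since $g$ is continuous, summation gives

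$$g(t_2)-g(t_1)\le m_\delta(t_2-t_1)+\delta^{1-o(1)}.$$

By compactness $m_\delta\to m_0$. The lower bound follows by changing signs. □

**LEMMA 3.** *Let $B_\rho$ be the set of $t\in I$ for which there are $z,z'\in Z$ with*

$$|F(t,z)-F(t,z')|,\ |F_z(t,z)|,\ |F_z(t,z')|\le\rho^3,\qquad F_t(t,z)-F_t(t,z')\ge\rho/8 .$$

*Then $B_\rho$ is covered by $\rho^{-o(1)}$ intervals of length $\rho^2$.*

*Proof.* Apply (S4) with $\delta=\rho^3$ to these triples $(t,z,z')$, and then (S2). Along a section over $J$, the function $F(t,z(t))-F(t,z'(t))$ changes by at most $4\rho^3$. By differentiation it increases by at least $(\rho/8-\rho^3)|J|-4n\rho^3$. Hence $|J|\le C\rho^2$. □

*Remark 2.1.* If $F_t$ takes two values on the fiber of $\Gamma$ over $t$, then $t\in B_\rho$ for all small $\rho$. Such $t$ form a set of Hausdorff dimension zero. At every other $t$, Lemma 2 gives $g'(t)=F_t(t,z)$ for all $(t,z)\in\Gamma$. So critical branches are very special Lipschitz functions.

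### 2.3. Iterated Min and Max.

**PROPOSITION 1.** *Any function on $I$ obtained from a smooth functional by finitely many minimizations and maximizations over cubes is a critical branch. A smooth Min Max of type $(a,b)$ is a critical branch with $(a+1)b+2a$ variables.*

*Proof.* Write each optimization variable as an affine function of the sine of a new variable. Every extremum is then unconstrained and is attained in a fixed cube.

Suppose that after some operations we have a continuous function $h(u,x)$, where $x\in\mathbb R^a$ is the next block to be optimized and $u$ contains $t$ and the remaining blocks. Suppose there are a smooth $F(u,x,z)$ and a cube $Z\subset\mathbb R^n$ such that

$$\Gamma(u,x)=\{z\in Z: F_z=0,\ F=h(u,x)\}$$

is never empty. This holds after the innermost operation, with $F=G$.

Let $x$ minimize $h(u,\cdot)$; a maximum is treated by changing signs. We claim that $0$ is in the convex hull of $\{\nabla_xF(u,x,z):z\in\Gamma(u,x)\}$. Otherwise some vector $v$ satisfies $v\cdot\nabla_xF<0$ on $\Gamma(u,x)$. By compactness, after shortening $v$, the same inequality holds at $x+sv$ on $\Gamma(u,x+sv)$ for all $s\in I$. Lemma 2 then gives $h(u,x+v)<h(u,x)$, a contradiction.

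By Carathéodory's theorem there are $z_0,\dots,z_a\in\Gamma(u,x)$ and convex weights $\mu_0,\dots,\mu_a$ with $\sum\mu_i\nabla_xF(u,x,z_i)=0$. Hence $(x,z_0,\dots,z_a,\mu_1,\dots,\mu_a)$ is a critical point of

$$F(u,x,z_0)+\sum_{i=1}^a\mu_i\,[F(u,x,z_i)-F(u,x,z_0)],$$

with value $\min h(u,\cdot)$. It can be taken in a fixed cube of dimension $(a+1)n+2a$. Induction completes the proof. □

## 3. Gluing a thin family of functionals.

Let $Q$ be a cube. A nonempty family $\mathcal K\subset C^\infty(Q)$ is *thin* if, for each $k$, it is covered by $\rho^{-o(1)}$ balls of radius $\rho$ for the norm $\|\cdot\|_k$. We show that an infimum over such a family can be replaced by a minimum over one smooth variable. The nested construction goes back to Whitney [1] and Kaufman [1].

**LEMMA 4.** *If $\mathcal K$ is thin, there is $R\in C^\infty(I\times Q)$ such that:*

(i) *every $f\in\mathcal K$ equals $R(s,\cdot)$ for some $s\in I$;*

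(ii) *for every $s\in I$ and $\delta>0$ there is $f\in\mathcal K$ with $R(s,\cdot)\ge f-\delta$.*

*Proof.* Put $\rho_j=2^{-2^j}$. If $k_j$ is nondecreasing and tends to infinity slowly enough, $\mathcal K$ has finite $\rho_j$-nets $\mathcal N_j\subset\mathcal K$ for $\|\cdot\|_{k_j}$ with $\log|\mathcal N_j|=o(2^j)$.

For $f\in\mathcal K$ and $j\ge1$, choose an element of $\mathcal N_j$ within $\rho_j$ of $f$. Add the constant $\rho_j$ to it and call the result $f_j$. Let $f_0$ be one constant majorizing all of $\mathcal K$. Then

$$f_j\ge f\quad(j\ge0),\qquad \|f_j-f_{j-1}\|_{k_{j-1}}\le4\rho_{j-1}\quad(j\ge2).$$

The words $\nu=(f_1,\dots,f_j)$, $f\in\mathcal K$, form a tree. Assign $I$ to the empty word. Divide the interval of a word of length $j-1$ into $|\mathcal N_j|$ equal parts and give a different part to each child $\nu$. The interval $I_\nu$ of $\nu$ is the closed middle third of its part. Its length $\ell_j$ satisfies $\log(1/\ell_j)=o(2^j)$. Choose a smooth $\chi_\nu$ with values in $[0,1]$, equal to $1$ on $I_\nu$, supported in the interior of the part, and with $\|\chi_\nu\|_k\le C_k\ell_j^{-k}$. Define

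$$R(s,\cdot)=f_0+\sum_{j\ge1}\ \sum_{\nu=(f_1,\dots,f_j)}\chi_\nu(s)\,(f_j-f_{j-1}).$$

For fixed $k$ and large $j$, the $j$th term has norm at most $C_k\ell_j^{-k}\rho_{j-1}$. So the series converges in every $C^k$.

If $s$ lies in the intervals of all the words of $f$, the series telescopes to $f$. This proves (i). For arbitrary $s$, each partial sum is a convex combination of $f_{i-1}$ and $f_i$ for some $i$ and some $f\in\mathcal K$, and so majorizes $f$. Uniform convergence gives (ii). □

*Remark 3.1.* Applied to $-\mathcal K$, the lemma replaces a supremum by a smooth maximum. For example, let $(t_i)$ be dense in $I$. Then $\sum2^{-i}|t-t_i|$ is a smooth Max, being the supremum of the thin family $\sum2^{-i}\operatorname{sgn}(p-t_i)(t-t_i)$, $p\in I$. Since finite families are thin, allowing compact smooth manifolds in (1.1) gives no new functions.

*Remark 3.2.* For finite $k\ge1$, every $L$-Lipschitz $g$ is a Min Max with $C^k$ data. Indeed,

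$$g(t)=\inf_{p\in I}\max_{|y|\le1}[g(p)+Ly(t-p)].$$

Repeat the proof with $s\in I^{3k}$ and $\rho_j=C8^{-kj}$. Let the word of $p$ be given by its expansion in base $8^k$, and give each cube $8^k$ children of one sixth its side. The $j$th term is then $O(6^{kj}8^{-kj})$ in $C^k$.

## 4. A critical branch as a Min Max.

Fix $g,F,\Gamma$ as in (1.2), and put

$$h(t,z)=g(t)-F(t,z).$$

By § 2, $h$ is Lipschitz and rapidly approximable. We seek a penalty which vanishes on $\Gamma$ and dominates $h-|F_z|$. We first decompose the region where this quantity is positive, then estimate the pieces, and finally assemble the penalty.

### 4.1. Decomposition at a given level.

Let $\varepsilon=2^{-j}<\varepsilon_0$, where $\varepsilon_0$ is fixed small enough for the estimates below. By (S4) there are subsets $W_\varepsilon,\Gamma_\varepsilon$ of $I\times Z$ with

$$\{h\ge\varepsilon,\ |F_z|\le2\varepsilon\}\subset W_\varepsilon\subset\{h\ge\varepsilon/2,\ |F_z|\le3\varepsilon\},\tag{4.1}$$

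$$\Gamma\subset\Gamma_\varepsilon\subset\{|h|\le\varepsilon/8,\ |F_z|\le\varepsilon\},\tag{4.2}$$

and of complexity at most $D=D_\varepsilon=\varepsilon^{-o(1)}$. We may assume $D\ge j$. Define

$$\kappa=\exp\Big(-\sqrt{\log D\,\log(1/\varepsilon)}\Big),\qquad d=\sqrt{\varepsilon/\kappa}.$$

As $\varepsilon\to0$,

$$\kappa D^k\to0\ \text{ for every }k,\qquad 1/\kappa=\varepsilon^{-o(1)},\qquad d=\varepsilon^{1/2-o(1)}.\tag{4.3}$$

For $w=(t,z)\in W_\varepsilon$ put

$$r(w)=\inf\{|t-\bar t|:\ (\bar t,\bar z)\in\Gamma_\varepsilon,\ |z-\bar z|\le d\}\in[0,\infty].$$

Let $W_\varepsilon^\infty=\{r(w)\ge d\}$. For each integer power of two $r<d$, let $W_\varepsilon^r=\{r\le r(w)<2r\}$, and let $T_\varepsilon^r$ be its projection on $I$. All these sets have complexity $\operatorname{poly}(D)$.

We shall use the error bound for linear interpolation in the following form.

(4.4) On a segment of length at most $3d$ in $I\times Z$, $|F_z|$ exceeds the larger of its two end values by at most $Cd^2$.

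### 4.2. Estimates on the pieces.

**LEMMA 5.** *Let $(t,z)\in W_\varepsilon$ and $(\bar t,\bar z)\in\Gamma_\varepsilon$ satisfy $|z-\bar z|\le d$ and $|t-\bar t|\le2\varepsilon^{9/10}$. Then $|h(\bar t,z)|\le\varepsilon/4$. Consequently $r(w)\ge c\varepsilon$ on $W_\varepsilon$.*

*Proof.* We have $|F_z(\bar t,z)|\le C\varepsilon^{9/10}$ and $|F_z(\bar t,\bar z)|\le\varepsilon$. By (4.4) and (4.3),

$$|F(\bar t,z)-F(\bar t,\bar z)|\le Cd\,(\varepsilon^{9/10}+d^2)=o(\varepsilon).$$

With (4.2) this proves the first assertion. It follows that $h(t,z)-h(\bar t,z)\ge\varepsilon/4$. Since $h$ is Lipschitz, $|t-\bar t|\ge c\varepsilon$. □

Thus $W_\varepsilon$ is covered by $W_\varepsilon^\infty$ and $O(j)$ sets $W_\varepsilon^r$. The ratios $\eta=\varepsilon/r$ for which $W_\varepsilon^r\neq\emptyset$ are bounded by a constant $\eta_0$.

The next lemma is the central estimate. It says that $W_\varepsilon$ cannot run close to $\Gamma_\varepsilon$ for long.

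**LEMMA 6.** *The set $T_\varepsilon^r$ is a union of $\operatorname{poly}(D)$ intervals of length at most $r\kappa^{-2}$.*

*Proof.* Apply (S2) to the set of quadruples $(u,z,\bar t,\bar z)$ such that

$$(u,z)\in W_\varepsilon^r,\qquad(\bar t,\bar z)\in\Gamma_\varepsilon,\qquad|z-\bar z|\le d,\qquad|u-\bar t|<2r.$$

Its projection is $T_\varepsilon^r$, and $|u-\bar t|\ge r$ on it. Suppose a section $(z(u),\bar t(u),\bar z(u))$ is defined on an interval longer than $r\kappa^{-2}$. The sign of $\bar t(u)-u$ is constant there. Reversing the $t$-axis if necessary, we take it to be positive.

The interval contains at least $\kappa^{-2}/5$ nonoverlapping closed intervals of length $4r$. On one of them, say $[t-2r,t+2r]$, the curves $z$ and $\bar z$ have total length at most $10n\kappa^2$. Since $\bar t(t-2r)<t<\bar t(t)$, the monotone function $\bar t$ is nondecreasing, and $\bar t(s)=t$ for some $s\in(t-2r,t)$. For $u\in[s,t]$ put

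$$\theta(u)=\frac{t-u}{(t-u)+(\bar t(u)-t)},\qquad \xi(u)=(1-\theta(u))\,z(u)+\theta(u)\,\bar z(u).$$

The function $\theta$ decreases monotonically from $1$ to $0$. So $\xi$ joins $\bar z(s)$ to $z(t)$ and has length at most $10n\kappa^2+d$.

The point $(t,\xi(u))$ lies on the segment from $(u,z(u))$ to $(\bar t(u),\bar z(u))$. By (4.4), $|F_z(t,\xi(u))|\le3\varepsilon+Cd^2\le C\varepsilon/\kappa$. Therefore

$$|h(t,z(t))-h(t,\bar z(s))|\le C\varepsilon\,(\kappa+d/\kappa)=o(\varepsilon).$$

But $(t,z(t))\in W_\varepsilon$ and $(t,\bar z(s))\in\Gamma_\varepsilon$. So this difference is at least $3\varepsilon/8$, a contradiction. □

For each power of two $\eta\le\eta_0$ we define a set $\Lambda_\eta\subset I$. It consists of $0$, $1$ and, for every level $\varepsilon$ with $r=\varepsilon/\eta<d$, the points of $I\cap(r/8)\mathbb Z$ within distance $r$ of $T_\varepsilon^r$.

**LEMMA 7.** *Uniformly in $\eta\ge\rho$, the set $\Lambda_\eta$ is covered by $\rho^{-o(1)}$ closed intervals of length $\rho^2$.*

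*Proof.* By Lemma 6, each level contributes at most $\operatorname{poly}(D)\kappa^{-2}=\varepsilon^{-o(1)}$ points. So the levels $\varepsilon\ge\rho^{10}$ contribute $\rho^{-o(1)}$ points in all.

Let $\varepsilon<\rho^{10}$. Then $r\le\varepsilon/\rho\le\varepsilon^{9/10}\le\rho^9$. Take $(t,z)\in W_\varepsilon^r$, and $(\bar t,\bar z)\in\Gamma_\varepsilon$ with $|z-\bar z|\le d$ and $|t-\bar t|<2r$. By Lemma 5, the difference quotient of $h(\cdot,z)$ between $t$ and $\bar t$ has modulus at least $\eta/8$.

For this fixed $z$, the function $h(\cdot,z)$ is a critical branch of $(s,z')\mapsto F(s,z')-F(s,z)$, with the same set $\Gamma$. Lemma 2 gives $(s,z')\in\Gamma$, with $s$ between $t$ and $\bar t$, such that

$$|F_t(s,z')-F_t(s,z)|\ge\eta/8\ge\rho/8.$$

Moreover $F_z(s,z')=0$, and for small $\rho$,

$$|F(s,z')-F(s,z)|=|h(s,z)|\le\varepsilon/4+Cr\le\rho^3,\qquad |F_z(s,z)|\le3\varepsilon+Cr\le\rho^3.$$

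Hence $s\in B_\rho$. All points contributed by these levels thus lie within $3\rho^9$ of $B_\rho$, and Lemma 3 applies. □

### 4.3. Construction of the penalty.

We define countably many *terms* $q(t,z,y;p)$, with $y\in I^{n+1}$. The index $p\in I$ should be thought of as the minimizer's announcement of $t$. At level $\varepsilon=2^{-j}$ we use (S3) with $k=j$, and write a chart as $(\tau(y),\zeta(y))\in I\times Z$.

(a) For each chart of $W_\varepsilon^\infty$ take

$$q=4\varepsilon-8\kappa\big(|t-\tau(y)|^2+|z-\zeta(y)|^2\big).$$

(b) For each $r$ and each interval $J$ of Lemma 6, let $J^*$ be the closed $r$-neighborhood of $J$ in $\mathbb R$. Its length is at most $3r\kappa^{-2}$. Apply (S3) to $W_\varepsilon^r\cap(J\times Z)$ after mapping $J^*$ affinely onto $I$, and scale back. Let $\pi(p)$ be the point of $J^*$ nearest to $(r/8)\lfloor8p/r\rfloor$. For each chart take

$$q=4\varepsilon-8\kappa|z-\zeta(y)|^2-8\varepsilon r^{-2}\big(\pi(p)-\tau(y)\big)^2.$$

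(c) For each power of two $\eta\le\eta_0$, put $a_\eta^+(p)=\inf(\Lambda_\eta\cap[p,1])$ and $a_\eta^-(p)=\sup(\Lambda_\eta\cap[0,p])$. Take the two terms

$$q=16\eta\,(t-a_\eta^+(p)),\qquad q=16\eta\,(a_\eta^-(p)-t).$$

**LEMMA 8.** *The charts can be replaced by smooth maps on $I^{n+1}$, with the same bounds on derivatives of order at most $j$, so that:*

(i) *if $(t,z)\in\Gamma$ and $p=t$, every term is nonpositive for every $y$;*

(ii) *if $(t,z)\in W_\varepsilon$ and $p\in I$, some term is at least $2\varepsilon$ for some $y$.*

*Proof.* We first use the original charts.

(i) The terms (c) are clearly nonpositive. In (a), the definition of $W_\varepsilon^\infty$ gives $|z-\zeta|>d$ or $|t-\tau|\ge d$. Since $\kappa d^2=\varepsilon$, we get $q\le-4\varepsilon$.

In (b), either $|z-\zeta|>d$, and again $q\le-4\varepsilon$, or $|t-\tau|\ge r$. In the second case $\pi(t)$ is either within $r/8$ of $t$ or an endpoint of $J^*$. Either way $|\pi(t)-\tau|\ge7r/8$, so $q\le-2\varepsilon$.

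(ii) If $(t,z)\in W_\varepsilon^\infty$, a term (a) takes the value $4\varepsilon$. Let $(t,z)\in W_\varepsilon^r$, with $t\in J$.

If $|t-p|\le r/4$, then $|\pi(p)-t|\le3r/8$. A chart passing through $(t,z)$ gives $q\ge23\varepsilon/8$.

If $t>p+r/4$, put $\eta=\varepsilon/r$. The interval $[t-r/4,t-r/8]$ contains a point of $\Lambda_\eta\cap[p,1]$. Hence $16\eta(t-a_\eta^+(p))\ge2\varepsilon$. The case $t<p-r/4$ is symmetric.

Finally, let $m$ be a smooth probability density with compact support in $(0,1)^{n+1}$. Replace each chart $\phi$ by

$$y\mapsto\int\phi\big((1-\lambda)y+\lambda v\big)\,m(v)\,dv .$$

This map is smooth on the closed cube and keeps the derivative bounds. It converges uniformly to $\phi$ on the open cube as $\lambda\to0$. Choose $\lambda$ so that the term changes by at most $\varepsilon/2$ there. The margins above, and continuity in $y$, give (i) and (ii). □

There are $M_j\le\operatorname{poly}(D)$ terms of types (a) and (b) at level $\varepsilon$. In (b), the function $(\pi(p)-\tau)/r$ has norm at most $C_k\kappa^{-2}$ for $k\le j$. Hence, for both types and $k\le j$,

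$$\|q(\cdot;p)\|_k\le C_k(\kappa+\varepsilon\kappa^{-4}),\qquad\|q(\cdot;p)-q(\cdot;p')\|_k\le C_k\,\varepsilon\kappa^{-4}.\tag{4.5}$$

Assign pairwise disjoint subintervals of $(0,1)$ to the terms. A term of level $2^{-j}$ receives length $c_0/(j^2M_j)$, and a term (c) with $\eta=2^{-i}$ receives length $c_0/(1+i^2)$. This is possible for small $c_0$. Let $\chi_q$ be a fixed smooth bump with range $[0,1]$, rescaled to be supported in the interval of $q$. Put

$$Q_p(t,z,\sigma,y)=\sum_q\chi_q(\sigma)\,q(t,z,y;p),\qquad\sigma\in I.$$

**PROPOSITION 2.** *The functions $Q_p$ are smooth, and the family $\{Q_p:p\in I\}$ is thin.*

*Proof.* Fix $k$. By (4.3) and (4.5), a summand of level $\varepsilon$ has norm at most

$$C_kD^{Ck}(\kappa+\varepsilon\kappa^{-4}),$$

which tends to zero. A summand (c) has norm at most $C_k2^{-i}(1+i^2)^k$, which also tends to zero. The supports are disjoint, so the series converges in $C^k$.

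Now let $\rho$ be small. We examine how each summand varies with $p$ in the norm $\|\cdot\|_k$.

- A summand of level $\varepsilon<\rho^2$ varies by at most $\varepsilon^{1-o(1)}\le\rho$, by (4.5).
- A summand (c) with $\eta<\rho^2$ varies by at most $\rho$.
- The summands of level $\varepsilon\ge\rho^2$ depend on $p$ only through the monotone step functions $\pi$. Each of these takes $O(\kappa^{-2})$ values, so there are $\rho^{-o(1)}$ steps in all.
- There remain $O(\log(1/\rho))$ summands (c), with $\eta\ge\rho^2$. The functions $a_\eta^\pm$ are monotone and take values in the closure of $\Lambda_\eta$. By Lemma 7, applied with $\rho^2$, we can divide $I$ into $\rho^{-o(1)}$ intervals on which they vary by at most $\rho^2$. On these intervals the summands vary by at most $\rho$.

Take the common refinement of these partitions of $I$. The numbers of division points add, so it consists of $\rho^{-o(1)}$ intervals. Since the supports are disjoint, $Q_p$ varies by at most $\rho$ on each. □

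### 4.4. The main result.

Let $R(s,t,z,\sigma,y)$ be given by Lemma 4 for the family $\{Q_p\}$. Let $P_0\ge0$ be a smooth function whose zero set is $\Gamma$. Multiplying it by a constant, we may assume that $P_0>h$ on the compact set $\{h\ge\varepsilon_0\}$, which is disjoint from $\Gamma$.

**THEOREM 1.** *A critical branch $g$ with $n$ variables is a smooth Min Max of type $(n+1,2n+2)$. Specifically,*

$$g(t)=\min_{(z,s)\in I^{n+1}}\ \max_{\substack{\psi\in[-1,1]^n\\ (\sigma,y)\in I^{n+2}}}\Big[F(t,z)+\psi\cdot F_z(t,z)+P_0(t,z)+R(s,t,z,\sigma,y)\Big].\tag{4.6}$$

*The $z$-components of the minimizers are exactly the points $z$ with $(t,z)\in\Gamma$.*

*Proof.* By Lemma 4,

$$P(t,z):=\min_s\max_{\sigma,y}R=\inf_p\max_{\sigma,y}Q_p .$$

Since $Q_p=0$ at $\sigma=0$, we have $P\ge0$. By Lemma 8, $P=0$ on $\Gamma$ and $P\ge2\varepsilon$ on $W_\varepsilon$. The right-hand side of (4.6) is the minimum over $z$ of

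$$F+|F_z|_1+P_0+P,$$

where $|\cdot|_1$ is the $\ell^1$ norm. On $\Gamma$ this expression equals $g(t)$.

Off $\Gamma$ we must show that $|F_z|_1+P_0+P>h$. This follows from the choice of $P_0$ if $h\le|F_z|$ or $h\ge\varepsilon_0$. Otherwise choose a level with $\varepsilon\le h<2\varepsilon$. Then $(t,z)\in W_\varepsilon$ by (4.1), and $P\ge2\varepsilon>h$. □

**THEOREM 2.** *For $g:I\to\mathbb R$ the following are equivalent:*

(i) *$g$ is a smooth Min Max;*

(ii) *$g$ is a smooth Max Min;*

(iii) *$g$ is obtained from a smooth functional by finitely many minimizations and maximizations over cubes;*

(iv) *$g$ is a critical branch.*

*A Min Max of type $(a,b)$ is a Max Min with $N+1$ maximizing and $2N+2$ minimizing variables, where $N=(a+1)b+2a$.*

*Proof.* Each of (i) and (ii) implies (iii), and (iii) implies (iv) by Proposition 1. Theorem 1, applied to $g$ and to $-g$, shows that (iv) implies (i) and (ii). The same two results give the count. □

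**COROLLARY.** *Let $g_1,\dots,g_m$ be smooth Min Max functions. Then so are $\Phi(t,g_1,\dots,g_m)$ for every smooth $\Phi$, the composition $g_1\circ g_2$ when $g_2(I)\subset I$, and every continuous selection of $g_1,\dots,g_m$.*

*Proof.* Let $g_i$ be a critical branch of $F_i(t,z_i)$. For the first two assertions use $\Phi(t,F_1,\dots,F_m)$ and $F_1(F_2(t,z_2),z_1)$. For the third, add dummy variables to equalize the dimensions, cut off each $F_i$ outside a neighborhood of its cube, translate the supports apart, and add. □

*Remark 4.1.* The two orders cannot always be realized by the same functional. Consider $g(t)=t\sin\log t$, $g(0)=0$. Put $\alpha(z)=e^{1-1/z}$ and $\beta(z)=\alpha(z)\sin(1-1/z)$, both extended by zero for $z\le0$. Then $g$ is a critical branch of $\beta(z)+\lambda(t-\alpha(z))$ with $(z,\lambda)\in I\times[-2,2]$. So it is both a smooth Min Max and a smooth Max Min.

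However, $g$ has no right derivative at $0$. By the theorem of Correa and Seeger [1], no smooth functional on cubes representing $g$ has saddle points for all small $t$. Nor can one satisfy hypotheses (H1)–(H4) of Delfour and Zolésio [1, Thm. 3].

## 5. The number of variables.

Since $g$ depends on one parameter, one might expect that some fixed type $(a,b)$ always suffices, as it does for $C^k$ data. We show that it does not. We need a form of the decomposition argument of Morse [1]. A map is *flat* at a point if it vanishes there with all its derivatives.

**LEMMA 9.** *Let $U$ be a second countable smooth manifold, and let $\tau:U\to\mathbb R$ and $H:U\to\mathbb R^m$ be smooth. For almost every $t$ the following holds. Through each zero $u$ of $H$ with $\tau(u)=t$ there is a smooth local curve $u(s)$ such that $u(t)=u$, $\tau(u(s))=s$, and $H(u(s))$ is flat at $s=t$.*

*Proof.* We use induction on $\dim U$, working in countably many coordinate charts. In dimension zero only countably many $t$ occur.

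In positive dimension, Sard's theorem lets us assume that $t$ is a regular value of $\tau$. If $H$ is flat at $u$, any local section of $\tau$ through $u$ will do. Otherwise some partial derivative $f=\partial^\alpha H_i$ satisfies $f(u)=0$ and $df(u)\ne0$. So $u$ lies on one of the countably many hypersurfaces $\{f=0,\ df\ne0\}$, and the induction hypothesis applies to each of them. □

Choose $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\chi=1$ near $1/2$. Put

$$\omega(t)=\max_{|y|\le1}\chi(t)\big[(t-\tfrac12)y-\tfrac14y^4\big]=\tfrac34\,\chi(t)\,|t-\tfrac12|^{4/3}.\tag{5.1}$$

Let $K\subset I$ be a Cantor set which contains $0$ and $1$ and has $1/2$ as a point of Lebesgue density. Denote its gaps by $(t_i,t_i+\delta_i)$. None has $1/2$ in its closure. Define functions vanishing outside $I$ by $g_0=0$ and

$$g_{k+1}(t)=\omega(t)+\sum_ic_{k,i}\,g_k\big((t-t_i)/\delta_i\big),\qquad c_{k,i}>0.\tag{5.2}$$

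If the $c_{k,i}$ decrease fast enough in $i$, then by induction

$$g_k(t)=\max_{y\in[-1,1]^k}\ \sum_{l=1}^k\big(\alpha_l(t)y_l-\beta_l(t)y_l^4\big),\tag{5.3}$$

with smooth coefficients, depending on $k$, which vanish outside $I$ and satisfy $\beta_l\ge0$. Indeed, the rescaled copies in (5.2) have disjoint supports, so they can share the same $k$ variables. Fast decrease makes the series of rescaled coefficients converge in every $C^m$. The term $\omega$ uses one more variable.

For each $t$, each summand in (5.3) is a nonnegative multiple of $vy_l-y_l^4/4$ with $|v|\le1/2$. So the maximum is attained at a critical point.

**THEOREM 3.** *For $n\ge1$, the function $g_n$ is a critical branch with $n$ variables, but not with fewer. The least value of $a+b$ for which $g_n$ is a smooth Min Max of type $(a,b)$ lies between $2\sqrt n-3$ and $2\sqrt n+2$.*

*Proof.* We prove the following statement by induction on $k$.

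(5.4) If $f$ is smooth, $c>0$, and $f+cg_k$ is a critical branch of $F$, then $\dim\ker F_{zz}\ge k$ at some point of $\Gamma$.

The case $k=0$ is trivial. Let $f+cg_{k+1}$ be a critical branch of $F$, and let $\Gamma_k$ be the compact subset of $\Gamma$ on which $\dim\ker F_{zz}\ge k$.

On the closure of each gap, the branch is a smooth function plus a rescaled positive multiple of $g_k$. By induction $\Gamma_k$ has a point over each closed gap. Every point of $K$ is a limit of shrinking gaps, so $\Gamma_k$ has a point over every $t\in K$.

On $K$ the branch equals $\varphi=f+c\omega$, which is smooth away from $1/2$. Apply Lemma 9 to $H=(F_z,\,F-\varphi)$ on $\{t\neq1/2\}$. For almost every $t\in K$ and each $(t,z)\in\Gamma_k$, we obtain a curve $z(s)$ along which $F_z$ and $F-\varphi$ are flat at $t$. Differentiation gives

$$F_{tz}+F_{zz}\dot z=0,\qquad\varphi''(t)=F_{tt}+F_{tz}\cdot\dot z=F_{tt}-\dot z\cdot F_{zz}\dot z .$$

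Let $\lambda$ be the least modulus of a nonzero eigenvalue of $F_{zz}(t,z)$, with $\lambda=\infty$ if there is none. Then

$$|\dot z\cdot F_{zz}\dot z|\le|F_{tz}|^2/\lambda,\qquad\text{so}\qquad|\varphi''(t)|\le C+C/\lambda .$$

Since $1/2$ is a density point of $K$, we can let such $t$ tend to $1/2$. By (5.1), $\varphi''(t)\to\infty$, and hence $\lambda\to0$. Along this sequence $F_{zz}$ has at least $k$ zero eigenvalues and another one tending to zero. At a limit point in $\Gamma$ its kernel has dimension at least $k+1$. This proves (5.4), and with it the first assertion.

If $g_n$ has type $(a,b)$, Proposition 1 now gives $(a+1)(b+2)\ge n+2$. Therefore $a+b+3\ge2\sqrt n$.

Conversely, let $m=\lceil\sqrt n\,\rceil$. Group the summands of (5.3) to write $g_n=h_1+\dots+h_m$, where each $h_i$ is a smooth Max over $m$ variables. Then

$$g_n(t)=\min_{x_1+\dots+x_m=0}\ \max_{1\le i\le m}\,[m\,h_i(t)+x_i],$$

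and $(x_1,\dots,x_{m-1})$ may be confined to a large cube. By Remark 3.1, the maximum over $i$ can be replaced by a maximum over one real variable. This gives type $(m-1,m+1)$, and $2m\le2\sqrt n+2$. □

## 6. Critical levels of a shape functional.

Theorem 2 extends to energies on Hilbert spaces by the Lyapunov–Schmidt reduction.

**PROPOSITION 3.** *Let $X$ be a Hilbert space, $E\in C^\infty(\mathbb R\times X)$, and $g:I\to\mathbb R$ continuous. Suppose that a compact set $\Sigma\subset I\times X$ projects onto $I$, and that at each $(t,\varphi)\in\Sigma$ we have $E_\varphi=0$, $E=g(t)$, and $E_{\varphi\varphi}$ Fredholm. Then $g$ is both a smooth Min Max and a smooth Max Min over finite-dimensional cubes.*

*Proof.* Fix $(t_0,\varphi_0)\in\Sigma$ and let $X_0$ be the kernel of $E_{\varphi\varphi}$ there. The Hessian is invertible on $X_0^\perp$. By the implicit function theorem, there is a smooth $w(t,z)\in X_0^\perp$ such that each nearby critical point has the form $\varphi_0+z+w(t,z)$, where $z\in X_0$ is a critical point of

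$$F(t,z)=E\big(t,\varphi_0+z+w(t,z)\big).$$

Cover $\Sigma$ by finitely many such neighborhoods and combine the functions $F$ by cutoffs and translations, as in the proof of the Corollary. Thus $g$ is a critical branch, and Theorem 2 applies. □

For an example, let $\Omega$ be a nonempty bounded open set in dimension at most three. No regularity of its boundary is needed. Let $T_t$ be the flow of a smooth compactly supported velocity field, and put $\Omega_t=T_t(\Omega)$. Consider

$$-\Delta u=u^3\ \text{ in }\Omega_t,\qquad u\in H_0^1(\Omega_t).\tag{6.1}$$

Following Delfour and Zolésio [1, § 7.1], we transport the energy to the fixed space $X=H_0^1(\Omega)$:

$$E(t,\varphi)=\int_\Omega\Big[\tfrac12A(t)\nabla\varphi\cdot\nabla\varphi-\tfrac14J(t)\varphi^4\Big]dx,$$

where $J(t)=\det DT_t$ and $A(t)=J(t)(DT_t)^{-1}(DT_t)^{-\top}$. This functional is smooth.

Let $g$ be any continuous function such that $g(t)$ is the energy of a solution of (6.1) for every $t\in I$. Let $\Sigma$ be the set of all critical pairs at level $g(t)$. On $\Sigma$,

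$$4g(t)=\int_\Omega A(t)\nabla\varphi\cdot\nabla\varphi\,dx,$$

so $\Sigma$ is bounded. The equation and the compact embedding $H_0^1(\Omega)\subset L^4(\Omega)$ show that $\Sigma$ is compact. The same embedding shows that the Hessian is an isomorphism plus a compact operator. Hence Proposition 3 applies to $g$, whatever degeneracies or bifurcations the solutions undergo.

*Remark 6.1.* These are existence results. The functional in (4.6) is constructed from the branch, so it does not provide a way to compute $g$. Our construction also uses the order of the real line, in Lemma 6 and in the terms (c). We do not know whether Theorem 2 holds for two or more parameters.
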